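# A Complexity Dichotomy for Minimal Service Cost in Sensor Corridors with Algebraic Link Reliabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we ask how the values of the link reliabilities affect the difficulty of maximizing network throughput with minimal service cost. We answer the question for networks of bounded density in a narrow corridor, with reliabilities from any fixed finite set of algebraic numbers in (0,1). We first give an exact polynomial-time algorithm, for any number of gateways, when all reliabilities are negative integer powers of one Pisot or Salem number. We then show that for every other such set the problem is NP-complete, already with two gateways and a constant density that depends on the set. Thus uniform reliability 0.5 is easy and uniform reliability 0.8 is hard. Reliabilities 1/2 and 1/3 are easy separately and hard together. The hard instances use exponentially precise quotas.

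**Categories and Subject Descriptors:** C.2.2 [Computer-Communication Networks]: Network Protocols; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**Keywords:** Lossy links, routing forests, complexity dichotomy, Pisot and Salem numbers

## 1. INTRODUCTION

In this paper we study the problem of *maximizing network throughput with minimal service cost* (MTMC), introduced by Xu, Liang, Jia and Xu [1]. Identical sensors send data over lossy links to gateways, and each gateway pays a penalty for the data it receives beyond a quota. Since the sensors are identical, the weights to be balanced are products of link reliabilities. We ask whether some reliabilities make these weights easier to balance than others.

We take the simplest geometry, a corridor of bounded density such as a tunnel or a pipeline. There the answer depends on the arithmetic of the reliabilities, and we determine it for every finite set of algebraic values in (0,1).

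Xu et al. [1] state that MTMC is NP-complete by a reduction from subset sum, and give approximation algorithms. A variant with a throughput requirement is studied in [2], and load balancing by forests in general digraphs in [3]. In contrast, we fix the reliabilities in advance and seek exact solutions.

The load of a gateway is a discounted sum. The closest hardness result that we know is by Hunter and Raskin [4], on steering such a sum into an interval. Their reduction cancels the discount with exponentially large weights, so it works for every discount factor. Our coefficients count sensors and are bounded by a constant. Exact targets for discounted sums are studied in [5].

Our algorithm uses Garsia's separation argument [6]. The dividing line recalls two theorems on finite automata, by Berend and Frougny on Pisot bases [7] and by Cobham on independent bases [8]. Neither gives NP-hardness. In its simplest case, our reduction needs a power of 2 whose ternary expansion has polynomially many irregular stretches. Stewart's theorem [9], which holds for all large powers, supplies fewer than logarithmically many nonzero digits. We instead choose the exponent by a splitting argument, suggested by the doubling of rows in Pascal's triangle modulo 2.

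## 2. PRELIMINARIES

### 2.1 System model

The network $G=(V\cup GW,E)$ has sensors $V$, gateways $GW=\{g_1,\dots,g_K\}$, and $n$ nodes in all. Nodes within distance $R$ are linked, and every sensor can reach a gateway. Each link has a reliability from a set $P\subset(0,1)$. We call $G$ a *$\Delta$-corridor* if it lies in a strip of width $\sqrt3R/2$ and every closed stretch of length $R$ contains at most $\Delta$ nodes.

A routing forest spans $G$ with one tree per gateway. Each sensor generates one unit of data and delivers the product of the reliabilities on its tree path. The load $L(g_i)$ is the amount delivered to $g_i$, and the throughput is $\sum_iL(g_i)$. A data plan consists of a rational quota $Q$, fixed cost $C_f$ and penalty rate $c_p$. We put $C_p=c_pQ$. The service cost is
$$KC_f+c_p\sum_i\max\{0,L(g_i)-Q\}.$$

### 2.2 Problem definition

MTMC$(P,\Delta)$ asks for a cheapest forest among those of maximum throughput, given a data plan and a $\Delta$-corridor with reliabilities in $P$. The decision version asks whether this cost is at most a given bound.

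A number $p\in(0,1)$ is *tame* if $1/p$ is an algebraic integer whose other conjugates have modulus at most 1, that is, a Pisot or Salem number. The set $P$ is *tame* if $P\subseteq\{p,p^2,p^3,\dots\}$ for some tame $p$.

**THEOREM 1.** *Let $P\subset(0,1)$ be a fixed nonempty finite set of algebraic numbers.*

*(a) If $P$ is tame, then MTMC$(P,\Delta)$ is solvable in polynomial time for every fixed $\Delta$.*

*(b) Otherwise there is a constant $\Delta$ for which the decision version is NP-complete, even with $K=2$.*

Sections 3 and 4 prove the two parts. Exact arithmetic and comparison in a fixed real number field take polynomial time, so membership in NP is clear.

### 2.3 Number-theoretic tools

Let $k\subset\mathbb R$ be a number field of degree $d$ with ring of integers $\mathcal O$. Normalize its absolute values so that $\prod_\nu|x|_\nu=1$ for $x\ne0$. Put $d_\nu=0,1,2$ for finite, real and complex places respectively, so that
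$$|x+y|_\nu\le2^{d_\nu}\max\{|x|_\nu,|y|_\nu\}.$$
The place $\nu_0$ is the ordinary absolute value $|\cdot|$. For $x\neq0$ write
$$\operatorname{Log}x=(\log|x|_\nu)_\nu,\qquad h(x)=\sum_\nu\log^+|x|_\nu=\tfrac12\|\operatorname{Log}x\|_1 .$$
Then $h(x/y)\le h(x)+h(y)$ and $h(x^j)=|j|h(x)$. A generator $z\in(0,1)$ of $k$ is tame exactly when $|z|_\nu\ge1$ for all $\nu\ne\nu_0$. In that case $e^{-h(z)}=z$.

We use four known facts. The constant $C_0\ge1$ depends only on $k$.

**(F1) Separation** (cf. [6]). Let $z\in k\cap(0,1)$. If $x=\sum_{j=0}^tx_jz^j\ne0$ with integers $x_j$ and $\sum|x_j|\le S$, then $|x|\ge S^{1-d}e^{-th(z)}$.

This follows from the product formula, since $|x|_\nu\le S^{d_\nu}\max\{1,|z|_\nu\}^t$.

**(F2) Strong approximation** [10, §§14–15]. Take radii $r_\nu>0$ and centers $y_\nu\in k_\nu$, equal to 1 and 0 for almost all $\nu$, with $r_\nu$ in the value group at finite places. If $\prod r_\nu\ge C_0$, then some $x\in k$ satisfies $|x-y_\nu|_\nu\le r_\nu$ for all $\nu$.

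**(F3) Dirichlet approximation.** For real $\theta$ and $X>C_0$, there is $\alpha\in k$ with
$$H:=\prod_{\nu\ne\nu_0}\max\{1,|\alpha|_\nu\}\le X,\qquad|\theta-\alpha|\le \frac{C_0}{XH}.$$

Indeed, Minkowski's theorem gives a nonzero pair $(x,y)\in\mathcal O^2$ with $|x|\le X$, $|\theta x-y|\le C_0/X$, and all other conjugates of modulus at most 1. The product formula gives $x\ne0$, and gives $H\le|x|$ for $\alpha=y/x$.

**(F4) Integer programming** [11]. Suppose a convex set is defined by a first-order formula over the reals with a fixed number of variables and a fixed number of integer polynomials of fixed degree. Then one can find an integer point in it, or decide that none exists, in polynomial time.

## 3. ALGORITHM FOR TAME RELIABILITIES

Let $P\subseteq\{p,\dots,p^\Lambda\}$ with $p$ tame of degree $d$. Give a link of reliability $p^j$ the length $j$. Let $\operatorname{dep}(v)$ be the distance from $v$ to $GW$, and call the nodes of equal depth a *layer*. A forest has maximum throughput exactly when every sensor $v$ delivers $p^{\operatorname{dep}(v)}$.

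It therefore suffices to find a cheapest *valid labeling*. In such a labeling each gateway labels itself, and each sensor $v$ has an equally labeled neighbor $u$ such that $\operatorname{dep}(v)-\operatorname{dep}(u)$ is the length of $uv$.

### 3.1 Grouping the gateways

Number the gateways from left to right. Let $U_i$ be the set of nodes for which $g_i$ is a nearest gateway. Put $B=(\Lambda+1)R$ and $N=(\Lambda+1)\Delta$. A stretch of length $B$ holds at most $N$ nodes. The words "between" and "apart" refer to positions along the strip.

**LEMMA 1.** *Let $v\in U_i$, and let $u$ lie between $g_i$ and $v$.*

*(i) If $u$ and $v$ are at least $B$ apart, then $\operatorname{dep}(u)<\operatorname{dep}(v)$. Hence $U_i$ has at most $2N$ nodes per layer.*

*(ii) If $u$ is a gateway, then $u$ and $g_i$ are less than $B$ apart.*

PROOF. A shortest path from $g_i$ to $v$ has a node $w$ at most $R/2$ apart from $u$. By the width of the strip, $w$ equals or is linked to $u$. Their depths thus differ by at most $\Lambda$.

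In (i), the path has more than $\Lambda$ links after $w$, which proves the inequality. If (ii) failed, it would have more than $\Lambda$ links before $w$, although $\operatorname{dep}(w)\le\Lambda$. □

Put $U_i^-=\bigcup_{j\le i}U_j$ and $U_i^+=\bigcup_{j>i}U_j$. Call $i\in\{0,\dots,K\}$ a *cut* if $|U_i^-\cap U_i^+|\le4N$. Both $0$ and $K$ are cuts.

**LEMMA 2.** *Consecutive cuts differ by at most $2N$.*

PROOF. Call $i$ *long* if $g_i$ and $g_{i+1}$ are at least $B$ apart. In that case $U_i^-\cap U_i^+$ lies between them, by Lemma 1(ii). Two of its nodes at least $B$ apart would each be shallower than the other, by Lemma 1(i). So long indices are cuts.

Now let $N\le i\le K-N$, and suppose no $j$ with $|j-i|<N$ is long. The gateways $g_i,\dots,g_{i+N}$ span more than $B$ in steps shorter than $B$. One of them therefore lies between $B$ and $2B$ to the right of $g_i$, and $U_i^-$ lies to its left by Lemma 1(ii). Symmetrically, $U_i^+$ extends at most $2B$ to the left of $g_{i+1}$. Hence $i$ is a cut. Every index is thus within distance less than $N$ of a cut. □

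### 3.2 Labeling one group

**LEMMA 3.** *Take a group of at most $2N$ gateways, and a set $Y$ that contains them and lies in the union of their sets $U_i$. In polynomial time one can find a cheapest valid labeling of $Y$, using only neighbors in $Y$, or decide that none exists.*

PROOF. We label $Y$ layer by layer. There are at most $\Lambda n$ layers, each with at most $4N^2$ nodes. After layer $l$, a gateway can still receive at most $F_l=2Np^{l+1}/(1-p)$.

The *signature* of a partial labeling consists of its labels on the last $\Lambda$ layers and its partial loads, each clipped to $[Q-F_l,Q]$. Partial labelings with equal signatures have the same valid extensions, and each extension adds the same penalty to both. So we keep one cheapest partial labeling per signature.

By (F1) and tameness, distinct partial loads differ by at least $n^{1-d}p^l$. A clipped load thus takes $O(n^{d-1})$ values, and the number of signatures is polynomial. □

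### 3.3 Algorithm

**Algorithm 1** `Tame_Corridor`

1. Compute the depths, the sets $U_i$ and the cuts.
2. For each cut $i$, list the sets $Z$ with $U_i^-\setminus U_i^+\subseteq Z\subseteq U_i^-$.
3. For consecutive cuts $i<i'$, take all listed pairs $Z\subseteq Z'$ with $Z'\setminus Z\subseteq\bigcup_{i<j\le i'}U_j$. Apply Lemma 3 to $Z'\setminus Z$. If it succeeds, add an arc from $(i,Z)$ to $(i',Z')$ with the resulting cost.
4. Return the union of the labelings along a cheapest path from $(0,\emptyset)$ to $(K,V\cup GW)$.

PROOF OF THEOREM 1(a). In a valid labeling, the nodes labeled $g_1,\dots,g_i$ form a set listed at cut $i$. So every valid labeling yields a path of no greater cost. Conversely, every path yields a valid labeling of the same cost. Each cut has at most $2^{4N}$ sets, so Lemmas 2 and 3 give a polynomial running time. □

## 4. HARDNESS FOR ALL OTHER RELIABILITIES

We reduce from PARTITION. Each input number becomes a *convoy*, a chain of sensors that must all join the same gateway. Convoys at different distances have very different weights, so their weights cannot encode the input directly.

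On the other side of the gateways we therefore place *free* sensors, each of which may join either gateway. They can cancel any imbalance in a fine grid. The input is encoded in the residues of the convoy weights relative to this grid. The main task is to find many positions at which a convoy can approximate any prescribed residue.

### 4.1 Choosing two bases

Let $p,q\in(0,1)$ generate the same number field $k$. Define the vector $q^*$ by $q^*_\nu=\log^+|q|_\nu$ for $\nu\ne\nu_0$ and $q^*_{\nu_0}=-h(q)$. Call $(p,q)$ *skew* if $\operatorname{Log}p$ and $q^*$ are linearly independent over $\mathbb R$.

**LEMMA 4.** *If $P$ is not tame, there is a skew pair of products of elements of $P$.*

PROOF. Suppose some product $z$ is not tame. Then $|z|_\nu<1$ at a place $\nu\ne\nu_0$ of $\mathbb Q(z)$. The nonzero vector $z^*$ vanishes there and $\operatorname{Log}z$ does not, so $(z,z)$ is skew. We may therefore assume that all products are tame.

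Suppose $P$ generates a cyclic group, with generator $z<1$. All large powers of $z$ are products. For a large prime $j$, no ratio of distinct conjugates of $z$ is a $j$th root of unity, so $\mathbb Q(z^j)=\mathbb Q(z)$. Since $z^j$ is tame, so are $z$ and $P$, a contradiction.

Hence $P$ contains multiplicatively independent $y,z$. For each embedding of $\mathbb Q(y,z)$ in $\mathbb C$, the pairs $(i,j)$ for which it fixes $y^iz^j$ form a subgroup of $\mathbb Z^2$. Choose two linearly independent positive pairs that lie in all such subgroups of rank 2 and in none of the others. The resulting products $p,q$ are fixed by the same embeddings, so they generate the same field.

As $q$ is tame, $q^*=\operatorname{Log}q$. The numbers $p^iq^j$ are distinct, and only finitely many have height below any given bound, by Northcott's theorem. So $\operatorname{Log}p$ and $\operatorname{Log}q$ generate a discrete group of rank 2 and are linearly independent. □

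Fix such a pair, and put $\lambda=h(p)$ and $\mu=h(q)$. From now on, implied constants depend only on $P$ and this choice.

For $z\in\{p,q\}$, let $\mathcal B_t(z,\rho)$ be the set of $x\in k$ with
$$|x|_\nu\le\rho^{d_\nu}\max\{1,|z|_\nu\}^t\quad\text{for all }\nu.$$

**LEMMA 5.** *There are positive integers $A,D$ such that, for $z\in\{p,q\}$, $t\ge0$ and $x\in\mathcal B_t(z,1)$,*
$$Dx=\sum_{j=1}^{t+d}x_jz^j\quad\text{with integers }|x_j|\le A.$$
*These digits can be computed in polynomial time.*

PROOF. The conditions at the finite places say that $x\in(\mathcal O+z\mathcal O)^t=\sum_{j=0}^tz^j\mathcal O$. Choose $D$ with $D\mathcal O\subseteq\sum_{j=1}^d\mathbb Zz^j$ for both values of $z$. Solving a linear Diophantine system gives $F\in\mathbb Z[Y]$ of degree less than $t+d$ with $F(z)=Dx/z$.

Define real polynomials $F_1,F_2$ of degree less than $d$ by interpolation at the conjugates $\zeta$ of $z$:
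$$(F_1(\zeta),F_2(\zeta))=\begin{cases}(F(\zeta),0)&\text{if }|\zeta|\le1,\\(0,\zeta^{-t}F(\zeta))&\text{if }|\zeta|>1.\end{cases}$$
These values are $O(1)$, so $F_0=F_1+Y^tF_2$ has bounded coefficients. Moreover $F-F_0=\Pi J$, where $\Pi\in\mathbb Z[Y]$ is the minimal polynomial of $z$ and $J$ is real of degree less than $t$.

Replace each coefficient of $J$ by an integer within distance 1, obtaining $J'$. Polynomially many bits of precision suffice for this. The integer polynomial $F-\Pi J'=F_0+\Pi(J-J')$ has bounded coefficients and takes the value $Dx/z$ at $z$. □

### 4.2 Finding many rough positions

For integers $s,t\ge0$, (F2) gives nonzero $\phi_s,\psi_t\in k$ with
$$|\phi_s|=O(e^{-\mu s}),\qquad |\phi_s|_\nu\le\max\{1,|q|_\nu\}^s\quad(\nu\ne\nu_0),$$
$$|\psi_t|=O(e^{-\lambda t}),\qquad |\psi_t|_\nu\le\max\{1,|p|_\nu\}^t\quad(\nu\ne\nu_0).$$
To exclude zero, take the center at $\nu_0$ to be twice the radius. By the product formula, the total logarithmic slack in these inequalities is $O(1)$. In particular $\|\operatorname{Log}\phi_s-sq^*\|_1=O(1)$. Skewness then gives $\kappa>0$ such that
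$$h(p^u\phi_s/\phi_{s'})\ge\kappa|s-s'|-O(1)\quad\text{for all }u\in\mathbb Z.\tag{1}$$

The number $\phi_s$ plays the role of the grid spacing. For $j\in\mathbb Z$ and $\omega\in k$, define the *defect*
$$c_s(j,\omega)=\log^+\left|\frac{p^j(1-\omega)}{\phi_s}\right|+\sum_{\nu\ne\nu_0}\log^+\left|\frac{p^j\omega}{\phi_s}\right|_\nu .$$
Informally, a small defect throughout an interval of values of $j$ means that the numbers $p^j/\phi_s$ there are well approximated with small denominators. For an integer interval $I$, let $c_s(I,\omega)=\max_{j\in I}c_s(j,\omega)$.

The defect is convex in $j$, and it changes by at most $\lambda$ when $j$ changes by 1. Comparing terms place by place also gives
$$|c_s(j,\omega)-c_{s'}(j,\omega)|\le h(\phi_s/\phi_{s'})\le\mu|s-s'|+O(1),\tag{2}$$
$$h\big(p^j(\omega-\omega')/\phi_s\big)\le c_s(j,\omega)+c_s(j,\omega')+d\qquad(\omega\ne\omega').\tag{3}$$
Apply (3) at both ends of $I=[j_1,j_2]$ and take the quotient. This yields
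$$\lambda(j_2-j_1)\le2c_s(I,\omega)+2c_s(I,\omega')+2d\qquad(\omega\ne\omega').\tag{4}$$

Put $\delta=\frac14\log(1/p)\le\lambda/4$. Call $j$ *$(s,\ell)$-flat* if some *witness* $\omega$ satisfies $c_s([j-\ell,j+\ell],\omega)\le\delta\ell$. Otherwise call $j$ *$(s,\ell)$-rough*. Throughout, the integer $\ell$ exceeds a sufficiently large constant. By (4), consecutive flat points have the same witness.

Fix integers $T$ and $\Gamma\ge7$ with $\kappa T\ge31\lambda$ and $\delta\Gamma\ge\delta+3\mu T$.

**LEMMA 6 (splitting).** *Let $j$ be $(s,\Gamma\ell)$-rough. For at least two values $s'\in\{s,s+T\ell,s+2T\ell\}$, the interval $I=[j-3\Gamma\ell,j+3\Gamma\ell]$ contains two $(s',\ell)$-rough points at distance at least $7\ell$.*

PROOF. Suppose two values $s_1\ne s_2$ both fail. By (2), a defect of at most $\delta\ell$ for one of the three values is at most $\delta\Gamma\ell$ for the others.

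For $i=1,2$, the interval $[j-\Gamma\ell,j+\Gamma\ell]$ contains an $(s_i,\ell)$-rough point $u_i$. Otherwise its points would share a witness, and this witness would make $j$ an $(s,\Gamma\ell)$-flat point.

Since $s_i$ fails, all points of $I$ at distance at least $7\ell$ from $u_i$ are $(s_i,\ell)$-flat. Let $\omega_i^-$ and $\omega_i^+$ be the witnesses of the left and right runs.

Both left runs contain $[j-3\Gamma\ell,j-2\Gamma\ell]$. There, for the value $s_1$, the defects of $\omega_1^-$ and $\omega_2^-$ are at most $\delta\ell$ and $\delta\Gamma\ell$. If these witnesses differed, (4) would give
$$\lambda\Gamma\ell\le\lambda(\Gamma+1)\ell/2+2d,$$
which is false. So $\omega_1^-=\omega_2^-=:\omega^-$, and likewise $\omega_1^+=\omega_2^+=:\omega^+$. Also $\omega^-\ne\omega^+$, since otherwise convexity would make $u_1$ flat.

For the value $s_i$, the defect of $\omega^\pm$ at $u_i\pm6\ell$ is at most $\delta\ell$. Hence $c_{s_i}(u_i,\omega^\pm)\le7\lambda\ell$. By (3), both numbers $p^{u_i}(\omega^--\omega^+)/\phi_{s_i}$ have height at most $15\lambda\ell$. Their quotient $p^{u_2-u_1}\phi_{s_1}/\phi_{s_2}$ therefore has height at most $30\lambda\ell$. But (1) makes this height at least $31\lambda\ell-O(1)$, a contradiction. □

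**LEMMA 7.** *There is a constant $b$ with the following property. For all $m\ge2$ and all large $\ell$, some $s\in[\ell,m^b\ell]$ has $m$ points in $[2\ell,m^b\ell]$ that are $(s,\ell)$-rough and at pairwise distance at least $7\ell$.*

PROOF. Let $r=\lceil\log_{4/3}m\rceil$ and $\ell_0=\Gamma^r\ell$. Choose $s_0=O(\ell_0)$ so that $s_0\ge\ell_0$ and $j_0:=\lceil\mu s_0/(4\delta)\rceil\ge6\ell_0$. Then
$$c_{s_0}(j,0)=4\delta\max\{0,j_0-j\}+O(1).$$
So $0$ is not a witness for $j_0$ at scale $\ell_0$. By (4) on $[j_0,j_0+\ell_0]$, every $\omega\ne0$ has defect at least $\lambda\ell_0/2-O(1)>\delta\ell_0$ on that interval. Thus $j_0$ is $(s_0,\ell_0)$-rough.

Now divide the scale by $\Gamma$ in each of $r$ rounds. Suppose we have rough points at scale $\Gamma\ell'$, at pairwise distance at least $7\Gamma\ell'$. By Lemma 6, one of the three values $s'$ splits at least two thirds of them. The number of points grows by a factor of at least $4/3$. Points from different parents are at distance at least $\Gamma\ell'\ge7\ell'$.

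After $r$ rounds there are at least $m$ points. Each is within $3\ell_0(1+\Gamma^{-1}+\cdots)\le4\ell_0$ of $j_0$, and $s$ has grown by $O(\ell_0)$. Finally, $\ell_0=m^{O(1)}\ell$. □

### 4.3 Prescribing a residue

**LEMMA 8.** *Let $m\ge2$ and $l,s\ge\ell\ge C_1\log m$, where $C_1$ is a large constant. Suppose $l+\ell$ is $(s,\ell)$-rough. For every real $\xi$ with $|\xi|\le1/(3m)$, there are $\gamma\in\mathcal B_{2\ell}(p,1)$ and $f\in\mathcal B_s(q,1/m)$ with*
$$|p^l\gamma-f-\xi|=O(m^{2d}e^{-\mu s-\delta\ell}).$$

PROOF. Put
$$t=2\ell,\qquad\theta=p^l\psi_t/\phi_s,\qquad M=C_0(2m)^{d-1},\qquad X=1/(M|\psi_t|).$$
Then $X>C_0$. Take $\alpha$ and $H$ from (F3).

We first show that $H$ is large. For $0\le i\le t$ we have $p^{l+i}/\phi_s=\theta p^i/\psi_t$. So the $\nu_0$-term of $c_s(l+i,\alpha/\theta)$ is at most $\log(C_0M)$. The other terms are $\log^+|\alpha p^i/\psi_t|_\nu$. By the slack bound for $\psi_t$, they sum to at most $\log H+O(1)$. Roughness now gives
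$$1/H=O(Me^{-\delta\ell}).\tag{5}$$

For $\nu\ne\nu_0$ put $\rho_\nu=(2m)^{-d_\nu}$ and $H_\nu=\max\{1,|\alpha|_\nu\}$. We apply (F2) twice, each time with radii whose product is $C_0$. First choose $w\in k$ with
$$|w-\xi/\phi_s|\le M/H,\qquad|w|_\nu\le\rho_\nu H_\nu .$$
Then choose $x\in k$ with $|x|\le MH$ and
$$|x-w/\alpha|_\nu\le\rho_\nu/H_\nu\ \text{ if }H_\nu>1,\qquad|x|_\nu\le\rho_\nu\ \text{ if }H_\nu=1.$$
Let $y=\alpha x-w$. In both cases $|x|_\nu$ and $|y|_\nu$ are at most $2^{d_\nu}\rho_\nu=m^{-d_\nu}$. So $\gamma=\psi_tx$ and $f=\phi_sy$ satisfy the required bounds at every $\nu\ne\nu_0$. Since $H\le X$,
$$|p^l\gamma-f-\xi|=|\phi_s|\,\big|(\theta-\alpha)x+w-\xi/\phi_s\big|\le|\phi_s|(C_0+1)M/H.$$
By (5), this is the claimed error.

At $\nu_0$ we have $|\gamma|\le|\psi_t|MX=1$. Finally $|f|\le1/m$, because $p^l$, $|\xi|$ and the error are each at most $1/(3m)$. □

### 4.4 Reduction

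PROOF OF THEOREM 1(b). PARTITION [12] gives positive integers $a_1,\dots,a_m$, where $m\ge2$, and asks for signs $\chi_i=\pm1$ with $\sum\chi_ia_i=0$. Put $S=\sum a_i$ and $\ell=C_2\lceil\log_2S\rceil$ for a large integer constant $C_2$. We first describe the network in terms of parameters $s$, $l_i$ and $\gamma_i\in\mathcal B_{2\ell}(p,1)$, and then compute them.

*Geometry.* Nodes stand in columns indexed by consecutive integers and spaced $0.95R$ apart. Each column has an upper and a lower *rail* node. These are at heights $\pm0.4R$, or at $\pm0.2R$ if the column is *pinched*. A column may also have *center* sensors at height 0. The rail nodes of column 0 are $g_1$ and $g_2$.

Nodes in neighboring columns are linked exactly when their heights differ by at most $0.2R$. More distant columns are not linked. Coincident sensors may be perturbed without changing the graph.

*Reliabilities.* Write $p$ and $q$ as products of $n_p$ and $n_q$ elements of $P$. All links across the gap between two columns get the same reliability. Going right from column 0, the gaps repeat the factors of $p$ periodically. Going left, they repeat those of $q$. Links within a column get any value in $P$.

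Every sensor will have a neighbor one column closer to column 0. All reliabilities are below 1, so a forest has maximum throughput exactly when every sensor has such a neighbor as its parent. The two rails then belong to $g_1$ and $g_2$ respectively. A sensor in column $jn_p$ delivers $p^j$, and one in column $-jn_q$ delivers $q^j$.

*Free sensors.* Pinch all columns of index at most 0. For $1\le j\le s+d$, put $2A$ center sensors in column $-jn_q$. Each can join either rail. Together they contribute $2\sum_{j=1}^{s+d}x_jq^j$ to $L(g_1)-L(g_2)$, where the integers $x_j\in[-A,A]$ can be chosen freely.

*Convoys.* By Lemma 5, write $D\gamma_i=\sum_{j=1}^{2\ell+d}\gamma_{ij}p^j$. Convoy $i$ occupies columns $l_in_p$ through $(l_i+2\ell+d)n_p$. For $1\le j\le2\ell+d$, it has $2A+1+2\gamma_{ij}$ center sensors in column $(l_i+j)n_p$. It has one in each of its other columns.

On the right side, pinch only the column just before each convoy. The first sensor of a convoy can join either rail, and all its other sensors must route through the first. The convoy delivers
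$$2Dp^{l_i}(\gamma_i+\beta),$$
where $\beta\in\mathbb Q(P)$ accounts for the sensors present when all $\gamma_{ij}=0$. The number $\beta$ is $O(1)$ and does not depend on $i$, $l_i$ or $s$. The rails end at the outermost center sensors. The network is a $\Delta$-corridor with $\Delta=8A+6$.

*Parameters.* For a given $s$, put $\sigma=(2A(s+d))^{1-d}e^{-\mu(s+d)}$. Compute a power of two $\eta$ with $\sigma/(8DS)\le\eta\le\sigma/(2DS)$. We seek $s,l_1,\dots,l_m\in[\ell,m^b\ell]$ with $l_{i+1}\ge l_i+7\ell$, together with $\gamma_i\in\mathcal B_{2\ell}(p,1)$ and $f_i\in\mathcal B_s(q,1/m)$, such that
$$|p^{l_i}(\gamma_i+\beta)-f_i-a_i\eta|\le\frac{\eta}{4m}.\tag{6}$$

These exist. Take $s$ and the points $l_i+\ell$ from Lemma 7, and apply Lemma 8 with $\xi=a_i\eta-\beta p^{l_i}$. For large $C_2$ we have $|\xi|\le1/(3m)$. The error is at most $\eta/(4m)$ once $e^{\delta\ell}$ exceeds a constant times $m^{2d+1}Ss^{d-1}$. This holds for large $C_2$, since $m\le S$ and $s\le m^b\ell$.

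They can also be found in polynomial time. For fixed $s$, $i$ and $l_i$, write $\gamma_i$ and $f_i$ in $\mathbb Z$-bases of $(\mathcal O+p\mathcal O)^{2\ell}$ and $(\mathcal O+q\mathcal O)^s$. The remaining conditions are a fixed number of convex linear or quadratic inequalities in $2d$ integer variables. Their coefficients have polynomial size and lie in a fixed number field, so (F4) applies. We try every $s$, and for $i=1,\dots,m$ take the least feasible $l_i$ compatible with $l_{i-1}$. This succeeds for any $s$ that admits a solution.

*Correctness.* Let $\chi_i=1$ if convoy $i$ joins $g_1$, and $\chi_i=-1$ otherwise. By (6),
$$L(g_1)-L(g_2)=2Z+2D\eta\Big(\sum_i\chi_ia_i+e_0\Big),\qquad|e_0|\le\tfrac14,$$
where
$$Z=\sum_jx_jq^j+D\sum_i\chi_if_i .$$
The sum $\sum\chi_if_i$ lies in $\mathcal B_s(q,1)$. By Lemma 5, the free sensors can make $Z=0$ for any choice of signs. By Lemma 5 and (F1), any nonzero $Z$ satisfies $|Z|\ge\sigma\ge2DS\eta$.

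If the PARTITION instance has a solution, some maximum-throughput forest therefore has $|L(g_1)-L(g_2)|\le D\eta/2$. If it has none, every such forest has $|L(g_1)-L(g_2)|\ge3D\eta/2$, whether or not $Z=0$.

Let $W$ be the maximum throughput. Compute a rational $Q$ with $D\eta/2\le2Q-W\le D\eta$. In the first case the optimal cost is $2C_f$. In the second, some gateway always exceeds its quota by at least $D\eta/4$. The network has $m^{O(1)}\log S$ nodes, and $Q$ has polynomially many bits. □

## 5. CONSEQUENCES

We first specialize Theorem 1 to rational reliabilities.

**COROLLARY 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $P\subset(0,1)$ be a nonempty finite set of rationals. Then MTMC$(P,\Delta)$ is polynomial for every fixed $\Delta$ if and only if all members of $P$ are powers of $1/a$ for one integer $a\ge2$.*

PROOF. Such sets are tame. Conversely, a tame set of rationals generates a cyclic group whose generator above 1 is a rational algebraic integer. □

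In particular, the uniform reliability 0.8 used in the simulations of [1] is hard.

We next consider the cost ratio $1+C_p/C_f$ stated in [1] for uniform reliability. For hard reliabilities its exponent cannot be lowered, even in a corridor.

**COROLLARY 2.** *Let $P$ and $\Delta$ be as in Theorem 1(b), and fix $\varepsilon\in(0,1)$. When the data plan is given in binary, it is NP-hard to find a maximum-throughput forest whose cost is within $1+(C_p/C_f)^{1-\varepsilon}$ times the optimum, even with $K=2$.*

PROOF. In the reduction, the costs in the two cases differ by a factor of at least $1+(C_p/C_f)\eta/(8Q)$. Choose $C_p/C_f>(8Q/\eta)^{1/\varepsilon}$, which takes polynomially many bits. □

We finally ask how reliable the links of a tractable uniform corridor can be. Lehmer's number $1.17628\ldots$ is a Salem number, and every Pisot number exceeds $1.32$ [13]. Theorem 1 therefore gives the following.

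**COROLLARY 3.** *The uniform reliability $1/1.17628\ldots=0.85013\ldots$ is tractable for every fixed $\Delta$. If $\mathrm P\ne\mathrm{NP}$, it is the largest such algebraic reliability below 1 if and only if Lehmer's number is the smallest Salem number.*

The last condition is the Salem case of Lehmer's conjecture in its sharp form.

## 6. CONCLUSION

In this paper we classified MTMC on corridors of bounded density for all fixed finite sets of algebraic reliabilities in (0,1). We gave a polynomial-time algorithm for negative integer powers of one Pisot or Salem number. For all other sets we proved NP-completeness with two gateways, at a density that depends on the set.

The hardness concerns exponentially small imbalances, and Corollary 2 uses exponentially large penalties. Neither excludes good approximations for ordinary data plans. Transcendental reliabilities, and the least density at which a given set becomes hard, are not settled here.

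## 7. REFERENCES

[1] X. Xu, W. Liang, X. Jia, and W. Xu. Maximizing network throughput with minimal remote data transfer cost in unreliable wireless sensor networks. *Proc. of MobiHoc*, ACM, 2013.

[2] X. Xu, W. Liang, and Z. Xu. Remote monitoring cost minimization for an unreliable sensor network with guaranteed network throughput. *Information Processing in Agriculture*, Vol. 1, pp. 83–94, 2014.

[3] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM*, Vol. 54, 2007.

[4] P. Hunter and J.-F. Raskin. Quantitative games with interval objectives. arXiv:1404.4856, 2014.

[5] U. Boker, T. Henzinger, and J. Otop. The target discounted-sum problem. *Proc. of LICS*, IEEE, 2015.

[6] A. Garsia. Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.*, Vol. 102, 1962.

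[7] D. Berend and C. Frougny. Computability by finite automata and Pisot bases. *Math. Systems Theory*, Vol. 27, 1994.

[8] A. Cobham. On the base-dependence of sets of numbers recognizable by finite automata. *Math. Systems Theory*, Vol. 3, 1969.

[9] C. L. Stewart. On the representation of an integer in two different bases. *J. Reine Angew. Math.*, Vol. 319, 1980.

[10] J. W. S. Cassels. Global fields. In *Algebraic Number Theory*, Academic Press, 1967.

[11] L. Khachiyan and L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete Comput. Geom.*, Vol. 23, 2000.

[12] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.

[13] C. Smyth. Seventy years of Salem numbers. *Bull. London Math. Soc.*, Vol. 47, 2015.
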